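# Whose Patience Matters? Repeated Contextual Pricing for Strategic Buyers with a Shared Linear Valuation

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller cannot learn to extract the surplus of a single strategic buyer who does not discount the future. We show that several such buyers can be much easier, even if they never bid against each other. We study thin markets, in which each good has a random context and one interested buyer, whose identity is observed. All buyers share a noiseless linear valuation. Call a buyer *dispensable* if her contexts lie in the span of the other buyers' contexts. Under an eigenvalue condition, we give a posted-price algorithm with regret $O(H\log^2T+\mathrm{polylog}\,T)$ in *every* perfect Bayesian equilibrium, where $H$ is a known bound on the discount horizons of the indispensable buyers only. So if every buyer is dispensable, regret is polylogarithmic with no discounting at all, and tacit collusion cannot raise it. A lower bound shows that linear dependence on each indispensable buyer's effective horizon is necessary in the worst case. When all buyers are dispensable and undiscounted, one anonymous price per round suffices.

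## 1 Introduction

Targeting makes advertising markets thin. An exchange may serve many advertisers and still find that a given impression interests only one of them. The reserve price then acts as a posted price. The exchange must learn that price from the behavior of the advertisers who will pay it, so they have a reason to mislead.

Amin, Rostamizadeh and Syed [2] modeled this problem by letting the value of an impression be a linear function of its context. Their LEAP algorithm has regret $\tilde O(T^{2/3})$ against a buyer who discounts future surplus. They extend the result to several discounting buyers by assuming that the *market valuation*, the highest value for the good, is linear.

Discounting is a strong assumption here, since an advertiser may take part in millions of auctions in a day. For one buyer it cannot be removed: without it, regret is $\Omega(T)$ [1]. We ask whether it is still needed when several buyers share the market valuation.

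There is a reason for hope. Buyers who never compete for a good can still reveal each other's values, because one parameter vector determines them all. There is also an obstacle. The buyers would gain if they all pretended that values were half as large, and long-lived buyers can support such a pretense with threats. It is therefore not enough to make honesty *an* equilibrium. Fast learning adds to the difficulty, since it uses prices that adapt to earlier answers, and these give buyers a way to influence their own future offers.

We overcome both problems for thin markets with i.i.d. arrivals and observed identities. Suppose there are $K$ buyers, and let $\lambda$ be a lower bound on the nonzero eigenvalues of the relevant second-moment matrices. Call a buyer *dispensable* if the other buyers' contexts span hers.

- If every indispensable buyer has discount factor at most $1-1/H$ for a known $H$, our algorithm has regret $O(H\log^2T+K^4\lambda^{-5}\log^{10}T)$ in every equilibrium (Theorem 1). The dispensable buyers' discount factors are unknown and may equal 1.
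- An indispensable buyer with discount factor $\gamma$ forces regret $\Omega(\sum_{t\le T}\gamma^{t-1})$ on every algorithm (Theorem 2). This requires that values can be bounded away from zero, and may require reweighting the contexts by a factor of at most two.
- If all buyers are dispensable and none discounts, the upper bound survives when the price is set before the seller sees who has arrived (Theorem 3). An algorithm that never uses identities can be forced to have regret $\Omega(T/K)$ (Proposition 2).

For example, take $d+1$ undiscounted buyers, each targeting one context in the positive orthant of $\mathbb R^d$, with the contexts in general position. No two buyers ever want the same good, yet regret is polylogarithmic. If one buyer leaves, it becomes linear. Two buyers also suffice, in any dimension, if each has contexts of full rank.

Section 2 gives the model. Section 3 develops an estimation step for truthful buyers, and Section 4 uses it against strategic ones. Section 5 contains the lower bounds and the anonymous algorithm.

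**Related Work:** The rates of [1, 2] have been improved considerably for buyers who discount. There are results for one buyer without contexts [8, 18], one buyer with contexts [17], and several bidders [6, 7]. These guarantees become vacuous without discounting. Algorithms based on differential privacy [3, 13] rely on impatience or on each bidder being a small part of the market. Closest to our question, Kanoria and Nazerzadeh [10, 11] learn reserve prices from patient bidders by using the bids of the others, and show that truthful bidding is an approximate equilibrium. To our knowledge, no earlier contextual pricing algorithm has polylogarithmic regret in all equilibria against a fixed number of undiscounted buyers.

Several of our ideas have older sources. Using one agent's information to extract another's surplus goes back to Crémer and McLean [5], and dispensability is a linear form of non-exclusive information [16]. Removing unwanted equilibria through staged checks and small fines comes from implementation theory [4, 14]. Those mechanisms use rich messages and transfers, whereas our seller can only post a price and observe one bit. Estimating a value from a random price is the idea behind LEAP [2], and delaying updates to neutralize an impatient buyer appears in [6, 8].

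## 2 Preliminaries

There are $K$ buyers and $T\ge2$ rounds. The seller commits to an algorithm, and round $t$ proceeds as follows.

1. A context $x_t\in\mathbb R^d$ with $\|x_t\|\le1$ and a buyer $k_t$ are drawn from a joint distribution $\mathcal D$, independently of the past, and are observed.
2. The seller offers a price $p_t\in[0,1]$ to buyer $k_t$, or withholds the good. A price above 1 means withholding.
3. The buyer accepts ($a_t=1$) or rejects ($a_t=0$). A withheld good has $a_t=0$.

Every buyer appears with positive probability. The value of the good to buyer $k_t$ is $v_t=w^*\cdot x_t$, where $\|w^*\|\le1$ and $v_t>0$ almost surely. This is the market valuation model of [2], restricted to one randomly drawn participant per round and with her identity visible. Buyer $k$ maximizes the expectation of $\sum_{t:k_t=k}\gamma_k^{t-1}a_t(v_t-p_t)$, where $\gamma_k\in(0,1]$. The seller's regret is
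$$R(T)=\mathrm E\Big[\sum_{t=1}^T (v_t-a_tp_t)\Big].$$

Let $\Sigma_k=\mathrm E[x_tx_t^\top\mathbf 1\{k_t=k\}]$. Let $V_k$ be its range, $P_k$ the orthogonal projection onto $V_k$, and $w_k=P_kw^*$. Buyer $k$'s contexts lie in $V_k$ almost surely, so $w_k$ determines her values. She is *dispensable* if $V_k\subseteq V_{-k}:=\sum_{j\ne k}V_j$, and *indispensable* otherwise.

**Assumption 1.** *For every $k$, all nonzero eigenvalues of $\Sigma_k$ and of $\sum_{j\neq k}\Sigma_j$ are at least $\lambda\in(0,1]$.*

**Assumption 2.** *Every indispensable buyer has $\gamma_k\le1-1/H$, where $H\geq 1$. If there is no such buyer, $H=1$.*

The seller knows $T,\lambda,H$ and the subspaces $V_k$, but not $\mathcal D$, $w^*$ or the discount factors. The subspaces depend only on arrivals, which the buyers cannot influence.

**Equilibrium:** The buyers know $\mathcal D$ and the algorithm. A *state*, which specifies $w^*$, the discount factors and a private *type* for each buyer, is drawn from a finitely supported common prior. The seller does not know the prior, and the assumptions above hold in every state. Buyer $k$'s type determines $w_k$ and $\gamma_k$, and may reveal anything else about the state. All rounds are public, and our algorithms publish each random draw when they use it. Strategies may be randomized and may depend on the type and the entire history. An *equilibrium* is a strategy profile such that:

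- **(E1)** the strategy of each type is a best response to the other buyers' strategies;
- **(E2)** at every history where a buyer must decide, her continuation strategy is optimal under some belief about the state that is consistent with her type.

Every perfect Bayesian equilibrium qualifies. Regret is averaged over the prior. A one-state prior gives a worst-case $w^*$ and subgame-perfect equilibria, which exist by backward induction. Buyers may threaten and reward each other through their behavior, but cannot make side payments or binding agreements.

## 3 Truthful Buyers

We first describe a subroutine, PROBE, that improves an estimate $u$ of $w_k$. LEAP draws its prices uniformly. PROBE draws them around $u\cdot x_t$, with comparable probability at every scale. The noise in its output is then proportional to the error of $u$, even though that error is unknown.

Fix the parameters
$$\delta=\frac1{3T^2},\quad S=\Big\lceil\log_2\frac{2K}{\lambda\delta}\Big\rceil,\quad \epsilon=2^{-S},\quad \kappa=\frac{\lambda}{192K},\quad \Delta=\frac{\lambda\kappa\epsilon}{12},$$
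$$J=\lceil2/\Delta\rceil+2,\qquad \Lambda=\sum_{s=-J}^{J}\frac1{|s|+1},\qquad n=\Big\lceil\frac{128\Lambda^2\ln(4T^3)}{\lambda^2\kappa^2}\Big\rceil .$$
Write $M^+$ for the pseudoinverse of $M$, and $\Pi$ for projection onto the unit ball.

---

**Algorithm 1** PROBE$(k,u)$, for a *center* $u\in V_k$ with $\|u\|\le1$

- For $n$ rounds, withhold the good if $k_t\ne k$. If $k_t=k$:
  - Draw $s_t\in\{-J,\dots,J\}$, taking the value $s$ with probability $\frac1{\Lambda(|s|+1)}$.
  - Offer $q_t=u\cdot x_t+s_t\Delta$ and record the answer $\tilde a_t$. If the price is at most 0 or above 1, withhold instead and record 1 or 0 respectively.
  - Set $y_t=\Lambda\Delta(|s_t|+1)\,(\tilde a_t-\mathbf 1\{s_t\le0\})$.
- Let $\hat\Sigma=\frac1n\sum x_tx_t^\top$ and $g=\frac1n\sum y_tx_t$, summing over the rounds with $k_t=k$.
- Return $u'=\Pi(u+\hat\Sigma^+g)$.

---

A buyer is *truthful* if she accepts every price below her value and rejects every price above it. She is *nearly truthful* in a probe if $\tilde a_t=1$ whenever $q_t<v_t-\Delta$, and $\tilde a_t=0$ whenever $q_t>v_t+\Delta$. Let $\xi_t=v_t-u\cdot x_t$.

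**Proposition 1.** *If the buyer is nearly truthful, then $|y_t|\le\Lambda(|\xi_t|+2\Delta)$. Moreover, the mean of $y_t$ given the state, the past and $(x_t,k_t)$ is within $3\Delta$ of $\xi_t$.*

*Proof.* Near truthfulness gives $\mathbf 1\{s_t\le\xi_t/\Delta-2\}\le\tilde a_t\le\mathbf 1\{s_t\le\xi_t/\Delta+1\}$. For $|b|\le J$ we have $\sum_{s=-J}^J(\mathbf 1\{s\le b\}-\mathbf 1\{s\le0\})=\lfloor b\rfloor$. Since $|\xi_t|\le2$, the mean of $y_t$ lies in $[\xi_t-3\Delta,\xi_t+\Delta]$.

If $y_t\ne0$, then either $0<s_t\Delta\le\xi_t+\Delta$ or $\xi_t-\Delta\le s_t\Delta\le0$. In both cases $|s_t|\Delta\le|\xi_t|+\Delta$. ∎

We say that a probe *succeeds* if
$$\|u'-w_k\|\le\kappa\,(\|u-w_k\|+\epsilon).\tag{1}$$

**Lemma 1.** *In any state and after any history, a probe in which the buyer is nearly truthful succeeds with probability at least $1-T^{-3}$.*

The proof is in Section A.1. A successful probe also measures its own accuracy. Define its *radius* as $\rho=\|u'-u\|+\epsilon$, and let $e=\|u-w_k\|$. By (1) and the triangle inequality, $(1-\kappa)(e+\epsilon)\le\rho\le(1+\kappa)(e+\epsilon)$. Hence
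$$\|u'-w_k\|\le2\kappa\rho\qquad\text{and}\qquad\rho\le2(e+\epsilon).\tag{2}$$

## 4 Surplus-Maximizing Buyers

Iterating PROBE learns a truthful buyer's valuation quickly. A patient buyer may lie, however, because her answers determine her next center. Our algorithm, Cross-Audited Pricing (CAP), allows her to, and checks afterwards.

Once all centers are fixed, CAP probes each of them again. A buyer's answers in this *audit* are used only to judge and price the other buyers, so she answers truthfully. An audit improves on its centers only by the factor $\kappa$. But this is enough for centers that are accurate at one scale to expose lies at the next scale. When the centers are inaccurate, (2) lets the seller widen the test, so an honest buyer cannot be framed.

Let $\alpha_\ell=2^{-\ell}$, and set
$$\mu=\lceil2\log_2T\rceil,\quad m=2\mu-1,\quad N=Kn(Sm+S+2),\quad F=\lceil4KS(N+2)/\lambda\rceil,$$
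$$L=N+SmF,\qquad h=H+2L,\qquad D=\lceil h\ln(T/\Delta)\rceil.$$

---

**Algorithm 2** CAP

- **Slow phase.** Set $\bar u_k=0$ for all $k$. Repeat $S$ times: update $\bar u_k\leftarrow\mathrm{PROBE}(k,\bar u_k)$ for $k=1,\dots,K$, then withhold for $D$ rounds.

- **Fast phase.** Set $u_{k,0}=0$. For each stage $\ell=1,\dots,S$, and within it for $k=1,\dots,K$:
  - Run $\mathrm{PROBE}(k,u_{k,\ell-1})$ a total of $m$ times, obtaining *reports* $u^1_{k,\ell},\dots,u^m_{k,\ell}$.
  - Among balls that are centered at a report and contain $\mu$ reports, choose a smallest one. Let $u_{k,\ell}$ be its center.

- **Audit phase.** For each buyer $j$, run one probe at each of $\bar u_j,u_{j,0},\dots,u_{j,S}$. To avoid ties, add an independent uniform draw from $[0,\Delta]$ to every price. Then:
  - For $0\le\ell\le S$, compare the probes at $\bar u_j$ and $u_{j,\ell}$. Let $z_{j,\ell}$ and $\rho_{j,\ell}$ be the output and radius of the one with the smaller radius.
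  - For each dispensable $k$, set
  $$c_{k,\ell}=P_k\Big(\sum_{j\ne k}P_j\Big)^{+}\sum_{j\ne k}z_{j,\ell},\qquad r_{k,\ell}=\frac{2\kappa}\lambda\sum_{j\ne k}\rho_{j,\ell}.$$
  - Her report $u^i_{k,\ell}$ *passes* if $\|u^i_{k,\ell}-c_{k,\ell-1}\|\le r_{k,\ell-1}+\alpha_\ell/6$, and *fails* otherwise.

- **Reward phase.** Devote a block of $F$ rounds to each pair $(\ell,i)$. In it, offer price 0 to each dispensable buyer $k$ whose report $u^i_{k,\ell}$ passed. Withhold from everyone else.

- **Exploit phase.** Let $b_k=c_{k,S}$ if $k$ is dispensable, and $b_k=\bar u_k$ otherwise. Withhold from any dispensable buyer with $\|b_k-c_{k,S}\|+r_{k,S}>\delta$. Offer every other buyer $k$ the price $\max\{b_k\cdot x_t-2\delta,\ 1/T\}$.

---

The norm in the last test is zero here, and is included for use in Section 5. The fast and audit phases together take $N$ rounds, or $L$ rounds with the reward phase. Exploitation therefore starts after
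$$T_0=S(Kn+D)+L$$
rounds. We will prove $R(T)\le T_0+13$. Since $R(T)\le T$ always holds, assume $T_0\le T$. There are then at most $T$ probes, and $KS\le T$.

Call buyer $k$ *impatient* if $\gamma_k\le1-1/h$, and *patient* otherwise. The algorithm need not know which she is. A patient buyer is dispensable by Assumption 2, and satisfies $\gamma_k^L\ge1-L/h\ge1/2$.

**Rounds without lies:** In some rounds, threats from other buyers have no force.

**Lemma 2.** *In every equilibrium, at every history, (a) all buyers are truthful in the audit, reward and exploit phases, and (b) impatient buyers are nearly truthful in the slow phase.*

*Proof.* (a) Answers in the last two phases affect no offers, so they are truthful. For the audit, use backward induction. Consider a decision by buyer $k$, and suppose all later decisions are truthful. Her later offers depend only on the outcome of the first two phases, exogenous randomness, and the other buyers' audit answers. Later ties in the audit have probability zero, so those answers do not depend on her present one. In every state, her continuation surplus is therefore the same after either answer. By (E2) she answers truthfully.

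(b) Suppose $|v_t-q_t|>\Delta$, and measure surplus in round-$t$ units. Being truthful from now on earns the largest possible surplus in the rest of the probe, whose prices do not depend on her answers. It earns nonnegative surplus afterwards. A continuation that starts with a lie loses more than $\Delta$ at once. Her first offer after this probe is at least $D$ rounds away, so it recovers at most $\gamma_k^DT\le\Delta$. The lie is thus strictly worse in every state. ∎

The argument for (a) also shows that truthful play in the last three phases is optimal under any beliefs. If $\mathcal D$ has finite support, the first two phases form a finite game, so CAP has an equilibrium for every prior [12].

**Detecting lies:** Let $A$ be the event that all audit probes succeed. A truthful answer to a perturbed price is nearly truthful. Lemmas 1 and 2 therefore give
$$\Pr[\neg A]\le T^{-2}\tag{3}$$
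in every state and after every history preceding the audit, including histories off the equilibrium path.

Let $G_\ell$ be the event that $\|\bar u_k-w_k\|\le\epsilon$ for every impatient $k$, and $\|u_{k,\ell}-w_k\|\le\alpha_\ell$ for every patient $k$. The *error* of a report by buyer $k$ is its distance from $w_k$. A stage-$\ell$ report is *bad* if its error exceeds $\alpha_\ell/3$.

**Lemma 3.** *Let $k$ be dispensable.*

*(a) On $A$, we have $\|c_{k,\ell}-w_k\|\le r_{k,\ell}$ for all $\ell$, and each of her stage-$\ell$ reports with error at most $\alpha_\ell/6$ passes.*

*(b) On $A\cap G_\ell$, we have $r_{k,\ell}\le\alpha_\ell/24$. On $A\cap G_{\ell-1}$, each of her bad stage-$\ell$ reports fails.*

*(c) If fewer than $\mu$ of her stage-$\ell$ reports are bad, then $\|u_{k,\ell}-w_k\|\le\alpha_\ell$.*

The proof is in Section A.2. Note that part (a) holds however the other buyers behaved in the first two phases.

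**The cost of a failed report:** A patient buyer whose center is accurate, and who has not yet spoiled the current stage, can secure her remaining rewards by becoming truthful. Doing so does not endanger her earlier rewards, because their tests use centers that are already fixed. Everything else that the other buyers can give her or take from her is worth much less than one reward block.

To make this precise, fix a buyer $k$, a stage $\ell$ and an integer $0\le i<\mu$. Let $E_i$ be the event that $k$ is patient, that $\|u_{k,\ell-1}-w_k\|\le\alpha_{\ell-1}$, and that she makes at least $i$ bad reports in stage $\ell$. On $E_i$, let $\tau$ be the round that completes her $i$th bad report of the stage. For $i=0$, let $\tau$ be the round before her first probe of the stage. Let $X$ be the number of her reports after $\tau$, in this or later stages, that fail.

**Lemma 4.** *In every equilibrium, $\mathrm E[X\mathbf 1_{E_i}]\le\eta\Pr[E_i]$, where $\eta=1/(2KS)$.*

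The proof is in Section A.3.

**Bounding the number of bad reports:** Lemma 4 applies afresh after each bad report. This turns a modest incentive into a geometrically decaying tail.

**Lemma 5.** *In every equilibrium, $\Pr[\neg G_S]\le11/T$.*

*Proof.* Let $\phi_\ell=\Pr[\neg G_\ell]$. By (1), a successful probe reduces an error of at most $\alpha_{\ell-1}$ to at most $2\kappa\alpha_{\ell-1}\le\alpha_\ell$. So $S$ successful slow probes leave an error of at most $\epsilon$. Since $\|u_{k,0}-w_k\|\le1$, Lemmas 1 and 2(b) give $\phi_0\le T^{-2}$.

Fix $k$ and $\ell$, and define $E_\mu$ in the same way as the other $E_i$. Put $\pi_i=\Pr[E_i\cap G_{\ell-1}]$. On $E_{i+1}\cap G_{\ell-1}\cap A$, her $(i+1)$st bad report fails by Lemma 3(b). Lemma 4 and (3) thus give, for $i<\mu$,
$$\pi_{i+1}\le\eta\Pr[E_i]+T^{-2}\le\eta(\pi_i+\phi_{\ell-1})+T^{-2}.$$
As $\eta\le1/2$ and $2^{-\mu}\le T^{-2}$, iterating yields $\pi_\mu\le2\eta\phi_{\ell-1}+3T^{-2}$.

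By Lemma 3(c), if $G_{\ell-1}$ holds and $G_\ell$ does not, then $E_\mu$ holds for some buyer. Summing over buyers,
$$\phi_\ell\le(1+1/S)\,\phi_{\ell-1}+3KT^{-2}.$$
Since $(1+1/S)^S<2.72$ and $KS\le T$, we get $\phi_S\le2.72\,(1+3KS)T^{-2}\le11/T$. ∎

**Main result:** It remains to add up the losses.

**Theorem 1.** *Under Assumptions 1 and 2, for every prior and in every equilibrium, CAP has regret*
$$R(T)=O\big(H\log^2T+K^4\lambda^{-5}\log^{10}T\big),$$
*with an absolute implied constant. In particular, if every buyer is dispensable, the regret is $O(K^4\lambda^{-5}\log^{10}T)$ for all discount factors in $(0,1]$.*

*Proof.* Consider the event $A\cap G_S$. By Lemma 3, every dispensable buyer has $\|b_k-w_k\|\le r_{k,S}\le\delta$, so none is excluded. Every indispensable buyer is impatient, so she has $\|b_k-w_k\|\le\epsilon\le\delta$.

In an exploit round with $v_t>1/T$, the price therefore lies in $[v_t-3\delta,v_t)$, and it is accepted by Lemma 2. A round with $v_t\le1/T$ loses at most $1/T$. So on this event the exploit phase loses at most 1 in total. No round loses more than 1, and the event has probability at least $1-12/T$. Hence $R(T)\le T_0+13$.

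If $K/\lambda>T$, the theorem is trivial. Otherwise $S$, $m$, $\Lambda$ and $\ln(T/\Delta)$ are all $O(\log T)$. It follows that
$$n=O(K^2\lambda^{-4}\log^3T),\qquad N=O(K^3\lambda^{-4}\log^5T),\qquad L=O(K^4\lambda^{-5}\log^8T),$$
and $T_0=O((H+L)\log^2T)$. ∎

## 5 Extensions

**Indispensable buyers:** Assumption 2 cannot be dropped for any indispensable buyer. If $k$ is indispensable, there is a unit vector $f\perp V_{-k}$ such that $f\cdot x_t$ is not almost surely zero. Choose its sign so that $\beta=\mathrm E[f\cdot x_t]\ge0$.

If $\beta=0$, reweight $\mathcal D$ by the density $1+(f\cdot x)/2$. This preserves every $V_j$, preserves Assumption 1 with $\lambda/2$, and makes $\beta$ positive. The following argument adapts the lower bound of [1].

**Theorem 2.** *Let $k$ be indispensable, with $\beta>0$ as above. Suppose some $w$ with $\|w\|\le1$ has $w\cdot x_t\ge\nu>0$ almost surely. For any discount factors, there is a two-state prior under which every algorithm, in every profile satisfying (E1), has*
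$$R(T)\ge\frac{\nu\beta}8\,T_{\gamma_k},\qquad\text{where }T_\gamma=\sum_{t=1}^T\gamma^{t-1}.$$

*Proof.* Let $w^*$ be $w^0=w/2$ or $w^1=w/2+\nu f/4$, each with probability $1/2$. Both have norm at most 1 and give positive values. Only buyer $k$ learns the state. This is allowed, because the other buyers' valuations are the same in both states.

We first recall an observation from [1]. Fix a type of any buyer, with discount factor $\gamma$. Let $U_t$ be her expected surplus from round $t$ on, discounted to round $t$, with $U_{T+1}=0$. She could stop buying at round $t$, so $U_t\ge0$. Her expected undiscounted surplus is therefore $\sum_t(U_t-\gamma U_{t+1})\ge U_1\ge0$.

Let $M$ be the expected number of unsold goods in state $w^0$. In state $w^1$, buyer $k$ can copy her strategy from state $w^0$, which reproduces the distribution of play in that state. Since $f\cdot x_t=0$ in the other buyers' rounds, she then earns her state-$w^0$ payoff plus
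$$\frac\nu4\,\mathrm E_{w^0}\Big[\sum_t\gamma_k^{t-1}a_t\,f\cdot x_t\Big]\ \ge\ \frac\nu4(\beta T_{\gamma_k}-M).$$
Regret is the value of the unsold goods plus the buyers' undiscounted surplus. Values in state $w^0$ are at least $\nu/2$, so
$$R(T)\ge\frac12\cdot\frac\nu2M+\frac12\cdot\frac\nu4(\beta T_{\gamma_k}-M)\ge\frac{\nu\beta}8T_{\gamma_k}.\qquad∎$$

We have $T_\gamma=\Theta(\min\{T,1/(1-\gamma)\})$. Theorems 1 and 2 thus match for a seller who knows the largest discount factor among indispensable buyers. Fix $\mathcal D$ satisfying the margin condition of Theorem 2, and take the worst case over priors and over reweightings within a factor of two. The optimal regret is then
$$1+\max_{k\text{ indispensable}}T_{\gamma_k}$$
up to logarithmic factors and constants depending on $\mathcal D$, where an empty maximum is zero.

**Anonymous prices:** CAP makes different offers to different buyers, whereas the seller in [2] posts a single reserve. Call an algorithm *anonymous* if it sets the price, or withholds, before seeing $k_t$. Whoever arrives may buy at that price, and her identity is revealed afterwards.

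**Theorem 3.** *Suppose Assumption 1 holds, every buyer is dispensable, and $\gamma_k=1$ for all $k$. Then an anonymous algorithm has regret $O(K^4\lambda^{-5}\log^{10}T)$ for every prior and in every equilibrium.*

The exploit price is now computed from the fast phase alone, and the audit decides only who is invited to buy at it. Invitations are enforced by a few free rounds at the end, which are canceled if an uninvited buyer ever buys. The proof is in Section A.4.

**The need for identities:** LEAP uses only whether each good was sold. Without discounting, that is not enough, even when all buyers are identical.

**Proposition 2.** *Let $x_t=1$, let $k_t$ be uniform on the $K$ buyers, and let $\gamma_k=1$ for all $k$. If an algorithm's offers depend only on past offers and answers and on its own randomness, then for some $w^*\in\{1/2,1\}$ it has a subgame-perfect equilibrium with $R(T)\ge T/(4K+2)$.*

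The proof is in Section A.5.

## 6 Conclusion

In a thin market with a shared linear valuation, and up to logarithmic factors, the seller pays for a buyer's patience only when that buyer has contexts which the others do not span. If nobody has such contexts, the seller can collect all but a polylogarithmic amount of the surplus in every equilibrium. We have not optimized the powers of $K$, $1/\lambda$ or $\log T$. Our analysis uses an exact linear model and i.i.d. arrivals. It leaves open private noise in the valuations, adversarial arrivals, and coalitions that can make side payments.

## References

[1] K. Amin, A. Rostamizadeh, U. Syed. Learning prices for repeated auctions with strategic buyers. *NIPS*, 2013.

[2] K. Amin, A. Rostamizadeh, U. Syed. Repeated contextual auctions with strategic buyers. *NIPS*, 2014.

[3] J. Abernethy, R. Cummings, B. Kumar, S. Taggart, J. Morgenstern. Learning auctions with robust incentive guarantees. *NeurIPS*, 2019.

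[4] D. Abreu, H. Matsushima. Virtual implementation in iteratively undominated strategies: complete information. *Econometrica*, 1992.

[5] J. Crémer, R. McLean. Full extraction of the surplus in Bayesian and dominant strategy auctions. *Econometrica*, 1988.

[6] A. Drutsa. Reserve pricing in repeated second-price auctions with strategic bidders. *ICML*, 2020.

[7] N. Golrezaei, A. Javanmard, V. Mirrokni. Dynamic incentive-aware learning: robust pricing in contextual auctions. *Operations Research*, 2021.

[8] N. Haghtalab, T. Lykouris, S. Nietert, A. Wei. Learning in Stackelberg games with non-myopic agents. *EC*, 2022.

[9] D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.

[10] Y. Kanoria, H. Nazerzadeh. Dynamic reserve prices for repeated auctions: learning from bids. *WINE*, 2014. arXiv:2002.07331.

[11] Y. Kanoria, H. Nazerzadeh. Incentive-compatible learning of reserve prices for repeated auctions. *Operations Research*, 2021.

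[12] D. Kreps, R. Wilson. Sequential equilibria. *Econometrica*, 1982.

[13] J. Liu, Z. Huang, X. Wang. Learning optimal reserve price against non-myopic bidders. *NeurIPS*, 2018.

[14] J. Moore, R. Repullo. Subgame perfect implementation. *Econometrica*, 1988.

[15] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

[16] A. Postlewaite, D. Schmeidler. Implementation in differential information economies. *Journal of Economic Theory*, 1986.

[17] A. Zhiyanov, A. Drutsa. Bisection-based pricing for repeated contextual auctions against strategic buyer. *ICML*, 2020.

[18] S. Zuo. The power of menus in dynamic pricing: optimal regret and equivalence results. arXiv:2604.24093, 2026.

## A Appendix

### A.1 Proof of Lemma 1

We use the following inequality [15, Theorem 3.5]. If $Y_1,\dots,Y_n$ are martingale differences in a Hilbert space with $\|Y_t\|\le B$, then for every $\theta>0$,
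$$\Pr\Big[\Big\|\frac1n\sum_tY_t\Big\|\ge\theta\Big]\le2\exp\Big(-\frac{n\theta^2}{2B^2}\Big).$$

First apply it, in the Frobenius norm, to $x_tx_t^\top\mathbf 1\{k_t=k\}-\Sigma_k$, with $B=2$ and $\theta=\lambda/2$. Except with probability $2\exp(-n\lambda^2/32)\le T^{-3}/2$, the matrix $\hat\Sigma$ has range $V_k$ and $\|\hat\Sigma^+\|\le2/\lambda$. Since $\xi_t=(w_k-u)\cdot x_t$, we then have
$$u+\hat\Sigma^+g-w_k=\hat\Sigma^+\,\frac1n\sum_{t:k_t=k}(y_t-\xi_t)x_t.\tag{4}$$

Let $e=\|u-w_k\|$, and let $\bar y_t$ be the conditional mean in Proposition 1. The vectors $(y_t-\bar y_t)x_t\mathbf 1\{k_t=k\}$ are martingale differences. As $2\Delta\le\epsilon$, their norms are at most $2\Lambda(e+\epsilon)$. Their average has norm at most $\lambda\kappa(e+\epsilon)/4$, except with probability
$$2\exp\big(-n\lambda^2\kappa^2/(128\Lambda^2)\big)\le T^{-3}/2.$$
Also $|\bar y_t-\xi_t|\le3\Delta=\lambda\kappa\epsilon/4$. The vector in (4) therefore has norm at most $\kappa(e+\epsilon)$. Projection onto the unit ball does not increase the distance to $w_k$. ∎

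### A.2 Proof of Lemma 3

(a) Let $Q=\sum_{j\ne k}P_j$. Since $P_j\succeq\Sigma_j$, we have $Q\succeq\sum_{j\ne k}\Sigma_j$. Both matrices have range $V_{-k}$, so $\|Q^+\|\le1/\lambda$. The matrix $Q^+Q$ projects onto $V_{-k}\supseteq V_k$, and $Qw^*=\sum_{j\ne k}w_j$. Hence $w_k=P_kQ^+\sum_{j\ne k}w_j$. On $A$, (2) gives
$$\|c_{k,\ell}-w_k\|\le\frac1\lambda\sum_{j\ne k}\|z_{j,\ell}-w_j\|\le r_{k,\ell}.$$
The claim about passing follows from the triangle inequality.

(b) On $G_\ell$, for every $j$, one of the centers $\bar u_j$ and $u_{j,\ell}$ is within $\alpha_\ell$ of $w_j$. By (2), $\rho_{j,\ell}\le2(\alpha_\ell+\epsilon)\le4\alpha_\ell$. Thus $r_{k,\ell}\le8\kappa K\alpha_\ell/\lambda=\alpha_\ell/24$.

On $A\cap G_{\ell-1}$ this gives $r_{k,\ell-1}\le\alpha_\ell/12$. The distance from a bad report to $c_{k,\ell-1}$ then exceeds
$$\alpha_\ell/3-r_{k,\ell-1}\ge r_{k,\ell-1}+\alpha_\ell/6,$$
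so the report fails.

(c) This is the standard median argument in a metric space (see [9]). At least $\mu$ reports are within $\alpha_\ell/3$ of $w_k$, so the chosen ball has radius at most $2\alpha_\ell/3$. It contains $\mu$ reports, one of which is not bad. Its center is therefore within $\alpha_\ell$ of $w_k$. ∎

### A.3 Proof of Lemma 4

Buyer $k$ knows $w_k$, $\gamma_k$ and her own reports. She therefore recognizes the time $\tau$ and the event $E_i$ when they occur. Condition on her type and the history through $\tau$, on $E_i$, and discount her later surplus to round $\tau+1$.

We compare equilibrium play with the deviation in which she is truthful from then on. By (E1), equilibrium play is almost surely at least as good in conditional expectation. Otherwise she could gain by deviating at exactly those histories where it is worse.

*The value of a reward.* In her rounds $0<v_t\le\|w_k\|$, so $w_k\ne0$ and
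$$\mathrm E[v_t\mathbf 1\{k_t=k\}]\ge\frac{w_k^\top\Sigma_kw_k}{\|w_k\|}\ge\lambda\|w_k\|.\tag{5}$$
The reward phase ends within $L$ rounds of $\tau$, and $\gamma_k^L\ge1/2$. Arrivals in that phase are independent of the tests. So each reward block has a fixed expected value to her, which is at least $F\lambda\|w_k\|/2$. Let $W\le T\|w_k\|$ be the total value of the blocks attached to her reports after $\tau$.

*Earlier reports.* Her reports up to $\tau$ belong to stages at most $\ell$. They are tested using the audit probes at the centers $\bar u_j$ and $u_{j,\ell'}$, for $j\ne k$ and $\ell'\le\ell-1$. All of these centers were fixed before stage $\ell$ began. By Lemma 2(a), the other buyers answer these probes truthfully whether or not she deviates. The expected reward $W_0$ for her earlier reports is thus the same in both cases.

*The deviation.* Except with probability $T^{-2}$, all her remaining fast probes and all audit probes succeed. Suppose they do. By (1), each of her remaining stage-$\ell$ reports has error at most $2\kappa\alpha_{\ell-1}\le\alpha_\ell/6$. She then has only $i<\mu$ bad reports in the stage, so $\|u_{k,\ell}-w_k\|\le\alpha_\ell$ by Lemma 3(c). The same reasoning applies to each later stage in turn. By Lemma 3(a), all her reports after $\tau$ pass.

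Truthful play has nonnegative surplus in every round. The deviation therefore earns at least
$$W_0+(1-T^{-2})W\ge W_0+W-\|w_k\|/T.$$

*Equilibrium play.* The fast and audit phases give her at most $N\|w_k\|$.

On $A$, if she is admitted to the exploit phase, then $\|b_k-w_k\|\le\delta$ by Lemma 3(a). Each of her exploit prices is then at least $\max\{v_t-3\delta,1/T\}$, so her surplus in such a round is at most
$$3\delta\,\mathbf 1\{v_t>1/T\}\le3\delta Tv_t\le\|w_k\|/T.$$
Off $A$, the whole exploit phase gives her at most $T\|w_k\|$. By (3), its expected contribution is at most $(1+1/T)\|w_k\|$.

Let $\bar X$ be the conditional expectation of $X$. Equilibrium play earns at most
$$W_0+W-\tfrac12F\lambda\|w_k\|\,\bar X+(N+1+1/T)\|w_k\|.$$

Comparing the two payoffs gives $\bar X\le2(N+2)/(F\lambda)\le\eta$. Integrating over $E_i$ proves the lemma. ∎

### A.4 Proof of Theorem 3

Run CAP with $H=1$ and two changes.

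*A common price.* Set $b_k=P_k\hat w$, where $\hat w=(\sum_jP_j)^+\sum_ju_{j,S}$. The exploit price is now $\max\{\hat w\cdot x_t-2\delta,1/T\}$ for every admitted buyer. So in every round of every phase, the algorithm specifies a single price and a set of *invited* buyers, neither of which depends on $k_t$.

*Enforcing invitations.* Post that price to whoever arrives. If an uninvited buyer ever accepts, withhold all later goods. Otherwise, in the last $F_0=\lceil2/\lambda\rceil$ rounds, post price 0 and invite everyone. We may assume $T_0+F_0\le T$, since otherwise the bound is trivial.

We claim that no uninvited buyer accepts, at any history. Suppose this holds in all later rounds. An uninvited buyer $k$ who accepts now receives at most $\|w_k\|$, and nothing afterwards. If she instead rejects everything until the last $F_0$ rounds, she receives at least $F_0\lambda\|w_k\|\ge2\|w_k\|$ by (5). So (E2) makes her reject, and the claim follows by backward induction.

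An uninvited round thus has the same effect as a withheld good. All buyers are patient, so Lemma 2(b) is not needed. The proof of Lemma 2(a) applies to invited buyers, because $\hat w$ is fixed before the audit and a buyer's invitations do not depend on her own audit answers.

The proof of Lemma 4 applies with the deviation "be truthful when invited, and reject otherwise." Admission on $A$ still implies $\|b_k-w_k\|\le\delta$. The deviation also collects the largest possible surplus from the last $F_0$ rounds. Lemmas 3 and 5 follow as before.

It remains to check that everyone is admitted on $A\cap G_S$. Buyer 1 is dispensable, so $\sum_jP_j$ has the same range as $\sum_{j\ne1}P_j$, and it dominates that matrix. Hence $\|(\sum_jP_j)^+\|\le1/\lambda$. As in Section A.2, $w_k=P_k(\sum_jP_j)^+\sum_jw_j$, so
$$\|b_k-w_k\|\le K\epsilon/\lambda\le\delta/2.$$
By Lemma 3,
$$\|b_k-c_{k,S}\|+r_{k,S}\le\delta/2+2r_{k,S}\le\delta/2+\epsilon/12\le\delta.$$
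The proof of Theorem 1 now gives $R(T)\le T_0+F_0+13$. ∎

### A.5 Proof of Proposition 2

For each $v\in\{1/2,1\}$, use backward induction to construct an equilibrium in which decisions depend only on the current offer and the history $\sigma$ of offers and answers. Let $Z_v(\sigma)$ be the buyers' total expected surplus after $\sigma$. By symmetry, each buyer expects $Z_v(\sigma)/K$. The arriving buyer therefore chooses an answer $a$ that maximizes
$$a(v-p)+Z_v(\sigma,p,a)/K,$$
with ties broken toward acceptance. She could reject forever, so $Z_v\ge0$.

At a given history and price, let $a^*$ be the answer when $v=1$, and let $a$ be the answer when $v=1/2$. The optimality of $a^*$, together with $p\in[0,1]$, gives
$$\begin{aligned}a^*(1-p)+Z_1(\sigma,p,a^*)&\ge a(1-p)+Z_1(\sigma,p,a)-(K-1)(a^*-a)(1-p)\\&\ge a(1-p)+Z_1(\sigma,p,a)-(K-1)(1-a).\end{aligned}$$
The resulting inequality also holds in withheld rounds, where $a=a^*=0$.

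Let $M$ be the expected number of unsold goods when $v=1/2$. Telescoping the inequality along the play for $v=1/2$ gives
$$Z_1(\emptyset)\ge Z_{1/2}(\emptyset)+\frac{T-M}2-(K-1)M\ge\frac T2-KM.$$
Regret is at least $M/2$ when $v=1/2$, and at least $T/2-KM$ when $v=1$. The larger of these is at least $T/(4K+2)$. ∎
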